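# Gain–loss based risk limits on a finite tree: a short proof by elimination

Claude

*Autonomous unpublished manuscript*

**Abstract** Pınar (2011) used martingale measures to characterize the positions that can be traded to gain–loss acceptability in a discrete-time market with finitely many states, trial measures and floors. His proof applies linear programming duality to two pairs of linear programs. We give a short, self-contained proof of the same theorem under the same assumptions. The risk limits are written as finitely many affine tests, and the holdings are eliminated one at a time by adding tests in pairs. The tests that remain are martingale measures of the required kind, and retracing the steps produces the hedge. No duality, separation or compactness theorem is used.

**Keywords** Incomplete markets · Acceptability · Gain–loss ratio · Martingale measure · Fourier–Motzkin elimination

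## 1 Introduction

This note gives an elementary proof of a theorem on hedging in incomplete markets. An investor who finds super-hedging too expensive may settle for a terminal position whose risk stays within given limits. The theorem identifies the positions from which trading can achieve this, when the limits weigh expected losses against expected gains.

Bernardo and Ledoit (2000) consider a position attractive if its expected gain is at least $\lambda$ times its expected loss. Carr et al. (2001) ask that its expected value reach a prescribed floor under each of several measures. Larsen et al. (2005) determined the positions from which the latter requirement can be met by continuous trading. Pınar (2011) combined the two criteria on a finite scenario tree, and his Theorem 1 describes the resulting acceptable positions by martingale measures with two-sided density bounds. To prove it he introduces variables for the positive and negative parts of terminal wealth, forms a linear program and its dual, and forms a second primal–dual pair for the converse inclusion. The decisive step is an appeal to the linear programming duality theorem.

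Related results in larger spaces also rest on convex duality. Pal (2006) treats the linear criterion for infinite families of measures, under regularity conditions, using separation and weak compactness. Pınar (2012) gives a dual representation of the gain–loss hedging value in infinite state spaces. Biagini and Pınar (2013) study the best gain–loss ratio under a single measure through Fenchel duality. We know of no proof of the theorem with several measures, arbitrary floors and arbitrary $\lambda\ge1$ other than the original one.

Our proof starts from the observation that the risk limits and the martingale inequalities belong to one family of affine inequalities, and that this family is closed under sums and positive multiples. Eliminating a holding uses only these two operations. Elimination therefore leads directly from the risk limits to the martingale inequalities, without auxiliary variables and without any program to dualize. It also replaces the appeal to duality by one fact: finitely many lower and upper bounds on a real number can be met if no lower bound exceeds an upper bound. The saving is real, since the theorem contains Farkas' lemma as a special case (see the Appendix). A proof that quotes that lemma or linear programming duality has quoted the hard part.

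The ingredients are classical. The elimination step is due to Fourier (1826) and Motzkin (1936), and Kuhn (1956) used it to prove the theorem of the alternative for linear inequalities. The closest work in method is Voorneveld (2024), who obtains the minimax theorem directly by elimination, bypassing duality. Induction on the number of hedging instruments appears, together with separation arguments, in Bouchard and Nutz (2015). The pointwise inequality that opens our proof is the Fenchel inequality for the gain–loss function, as used by Biagini and Pınar (2013). Our contribution is to assemble these into a direct proof of Pınar's theorem.

Section 2 fixes notation, and Section 3 states and proves the theorem. Section 4 records its special cases and Section 5 treats contingent claims. Section 6 concludes.

## 2 Preliminaries

The setting is that of Pınar (2011). The market is a finite scenario tree with dates $0,\dots,T$. The nodes at date $t$ form the set $\mathcal N_t$, and the leaves form the sample space $\Omega=\mathcal N_T$. We identify a node with the set of leaves below it. A random variable is $\mathcal N_t$-measurable if it is constant on each node of $\mathcal N_t$. The price $S_t$ of the traded security and the holding $\pi_t$ are real-valued and $\mathcal N_t$-measurable.

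Fix a starting date $\bar t\in\{0,\dots,T-1\}$. Let $g_1,\dots,g_K$ list, in any order, the random variables

$$\mathbf 1_m\,(S_{t+1}-S_t),\qquad m\in\mathcal N_t,\quad \bar t\le t\le T-1 .$$

A strategy chooses one real number at each such node $m$. Hence the trading *gains* $\sum_{t=\bar t}^{T-1}\pi_t(S_{t+1}-S_t)$ are exactly the linear combinations of $g_1,\dots,g_K$.

For a non-zero measure $\mathbb Y=(y_n)_{n\in\Omega}$, put

$$\mathbb Y(Z)=\sum_{n\in\Omega}y_nZ_n,\qquad y_0=\mathbb Y(1),\qquad \tilde{\mathbb Y}=\mathbb Y/y_0 .$$

The process $S$ is a martingale under $\tilde{\mathbb Y}$ over $\{\bar t,\dots,T\}$ if and only if

$$\mathbb Y(g_1)=\dots=\mathbb Y(g_K)=0. \tag{1}$$

Indeed, each equation in (1) is the martingale condition at one node, multiplied by the mass of that node.

We are given probability measures $\mathbb P^1,\dots,\mathbb P^d$, called trial measures, and real floors $f^1,\dots,f^d$. The trial measures may vanish on some leaves. For $\mathbb Q$ in their convex hull, $f^{\mathbb Q}$ is the supremum of $\sum_i\alpha^if^i$ over all ways of writing $\mathbb Q$ as a convex combination $\sum_i\alpha^i\mathbb P^i$. Inequalities between measures are meant leaf by leaf.

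## 3 The main result

Fix $\lambda\ge1$ and let $u(z)=z_+-\lambda z_-$. Thus $u(z)=z$ for $z\ge0$ and $u(z)=\lambda z$ for $z<0$. We say that a random variable $Z$ *meets the floors* if

$$\mathbb E^{\mathbb P^i}[u(Z)]\ge f^i,\qquad i=1,\dots,d .$$

Let $\mathcal G_{\bar t}(\lambda)$ be the set of $\mathcal N_{\bar t}$-measurable $X$ such that $X+G$ meets the floors for some gain $G$. These are the *$\lambda$-acceptable* positions at time $\bar t$.

Let $\mathcal X_{\bar t}(\lambda)$ be the set of $\mathcal N_{\bar t}$-measurable $X$ such that

$$\mathbb E^{\tilde{\mathbb Y}}[X]\ge \frac{f^{\mathbb Q}}{y_0} \tag{2}$$

for every $\mathbb Q\in\operatorname{co}\{\mathbb P^1,\dots,\mathbb P^d\}$ and every measure $\mathbb Y$ satisfying the following two conditions.

- **C1** $\mathbb Q\le\mathbb Y\le\lambda\mathbb Q$, that is, $d\tilde{\mathbb Y}/d\mathbb Q\in\frac1{y_0}[1,\lambda]$.
- **C2** $S$ is a martingale under $\tilde{\mathbb Y}$ over $\{\bar t,\dots,T\}$.

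**Theorem 1** (Pınar 2011) *In the finite market of Section 2, $\mathcal G_{\bar t}(\lambda)=\mathcal X_{\bar t}(\lambda)$ for every $\lambda\ge1$ and every $\bar t\in\{0,\dots,T-1\}$.*

We first restate (2) without normalization. A *test* is an affine function

$$\tau(Z)=\mathbb Y(Z)-\sum_i\alpha^if^i,\qquad\text{where}\quad \alpha\in\mathbb R^d_+\setminus\{0\},\quad \sum_i\alpha^i\mathbb P^i\le\mathbb Y\le\lambda\sum_i\alpha^i\mathbb P^i .$$

Sums and positive multiples of tests are tests. We say that $Z$ *passes* $\tau$ if $\tau(Z)\ge0$, and that $Z$ passes a family of tests if it passes each member. The *slope* of $\tau$ along $g$ is $\mathbb Y(g)$, so that $\tau(Z+sg)=\tau(Z)+s\,\mathbb Y(g)$. A *martingale test* is a test with slope zero along each of $g_1,\dots,g_K$.

Every test can be scaled so that $\sum_i\alpha^i=1$. Its defining bounds are then C1 for $\mathbb Q=\sum_i\alpha^i\mathbb P^i$, and by (1) it is a martingale test exactly when C2 holds. Moreover, (2) says that $\mathbb Y(X)\ge\sum_i\alpha^if^i$ for every such representation of $\mathbb Q$. So $\mathcal X_{\bar t}(\lambda)$ consists of the $\mathcal N_{\bar t}$-measurable $X$ that pass every martingale test.

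*Proof of Theorem 1* Let $X\in\mathcal G_{\bar t}(\lambda)$, and let $G$ be a gain such that $X+G$ meets the floors. If $q\le y\le\lambda q$, then $yz\ge q\,u(z)$ for both signs of $z$. Summing this over the leaves gives, for every martingale test $\tau$,

$$\tau(X)=\tau(X+G)\ \ge\ \sum_i\alpha^i\Big(\mathbb E^{\mathbb P^i}[u(X+G)]-f^i\Big)\ \ge\ 0 .$$

Hence $X\in\mathcal X_{\bar t}(\lambda)$.

For the converse, let $\mathcal T_0$ be the finite family of tests

$$Z\mapsto \mathbb E^{\mathbb P^i}\big[(\mathbf 1_{\Omega\setminus A}+\lambda\mathbf 1_A)Z\big]-f^i,\qquad i=1,\dots,d,\quad A\subseteq\Omega .$$

Any $Z$ that passes $\mathcal T_0$ meets the floors: take $A=\{Z<0\}$.

For $k=1,\dots,K$, build $\mathcal T_k$ from $\mathcal T_{k-1}$ as follows. Multiply each test by a positive number so that its slope along $g_k$ is $0$, $1$ or $-1$. Let $\mathcal T_k$ consist of the tests of slope $0$, together with all sums $\tau+\sigma$ of a test $\tau$ of slope $1$ and a test $\sigma$ of slope $-1$. By induction, $\mathcal T_k$ is a finite, possibly empty, family of tests with slope zero along $g_1,\dots,g_k$. We claim:

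$$\text{if } Z \text{ passes } \mathcal T_k,\text{ then } Z+sg_k \text{ passes } \mathcal T_{k-1}\text{ for some } s\in\mathbb R. \tag{3}$$

Indeed, the tests of slope $0$ are passed for every $s$. A test $\tau$ of slope $1$ requires $s\ge-\tau(Z)$, and a test $\sigma$ of slope $-1$ requires $s\le\sigma(Z)$. These bounds are finite in number. No lower bound exceeds an upper bound, because $\tau(Z)+\sigma(Z)\ge0$. So some $s$ satisfies them all.

Now let $X\in\mathcal X_{\bar t}(\lambda)$. The members of $\mathcal T_K$ are martingale tests, so $X$ passes $\mathcal T_K$. Applying (3) for $k=K,\dots,1$ gives numbers $s_K,\dots,s_1$ such that $X+\sum_ks_kg_k$ passes $\mathcal T_0$, and therefore meets the floors. Hence $X\in\mathcal G_{\bar t}(\lambda)$. $\square$

The proof uses neither the measurability of $X$ nor the particular form of the $g_k$. It therefore applies to any terminal position, and to finitely many securities if one lists a $g_k$ for each node and security. It also covers the case in which no pair satisfies C1–C2: then $\mathcal T_K$ is empty and every position is acceptable.

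## 4 The Carr–Geman–Madan and Bernardo–Ledoit constraints

The special cases noted by Pınar (2011) follow by substitution.

For $\lambda=1$, condition C1 forces $\mathbb Y=\mathbb Q$ and $y_0=1$. A position $X$ is then acceptable if and only if $\mathbb E^{\mathbb Q}[X]\ge f^{\mathbb Q}$ for every $\mathbb Q\in\operatorname{co}\{\mathbb P^1,\dots,\mathbb P^d\}$ satisfying the martingale condition. This is the finite-state form of the theorem of Larsen et al. (2005).

If all floors are zero, $X$ is acceptable if and only if $\mathbb E^{\tilde{\mathbb Y}}[X]\ge0$ for every pair satisfying C1–C2. The case $d=1$ is the criterion of Bernardo and Ledoit (2000).

## 5 Contingent claims and pricing

Consider an investor who is short $\beta\in\mathbb R$ units of a claim paying $C$ at date $T$. The family $\mathcal T_K$ does not depend on the position, so one finite list of tests serves for all claims.

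**Corollary 1** *In the setting of Theorem 1, the following are equivalent for an $\mathcal N_{\bar t}$-measurable $X$.*

1. *$X-\beta C+G$ meets the floors for some gain $G$.*
2. *$\mathbb E^{\tilde{\mathbb Y}}[X]\ge f^{\mathbb Q}/y_0+\beta\,\mathbb E^{\tilde{\mathbb Y}}[C]$ for every pair $(\mathbb Q,\mathbb Y)$ satisfying C1–C2.*
3. *$X-\beta C$ passes $\mathcal T_K$.*

*In particular, for $\bar t=0$, an initial capital $x\in\mathbb R$ satisfies these conditions if and only if*

$$x\ \ge\ \xi(\beta):=\max_{\tau\in\mathcal T_K}\frac{\sum_i\alpha^if^i+\beta\,\mathbb Y(C)}{y_0},$$

*where $(\alpha,\mathbb Y)$ are the data of $\tau$ and $\max\emptyset=-\infty$.*

*Proof* Condition 2 says that $X-\beta C$ passes every martingale test. The proof of Theorem 1, applied to $X-\beta C$, gives $1\Rightarrow2\Rightarrow3\Rightarrow1$. For the last assertion, solve $\tau(x-\beta C)\ge0$ for $x$, using $y_0\ge\sum_i\alpha^i>0$. $\square$

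This corresponds to Corollary 4 of Pınar (2011). Formula (11) there, as printed, also divides the claim term by $y_0$. Condition 2 is the form that agrees with that paper's pricing program $D_{\text{price}}$.

## 6 Conclusions and future research

On a finite tree, the martingale inequalities for gain–loss acceptability are what remains of the risk limits once the holdings have been eliminated. This proves Theorem 1 by finitely many arithmetic operations and comparisons. The families $\mathcal T_k$ can be very large, so the linear programs of Pınar (2011) remain the practical way to compute prices. Finiteness is essential to claim (3), and we make no assertion about infinite state spaces or continuous trading. Treating those would require some other control of the bounds on $s$.

## Appendix

This appendix is not used in the proof. It shows that Theorem 1 contains Farkas' lemma in the following form: for a real $d\times K$ matrix $B=(b_{ij})$ and $f\in\mathbb R^d$, the system $Bs\ge f$ has a solution if and only if $\alpha^\top f\le0$ for every $\alpha\ge0$ with $\alpha^\top B=0$.

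Scale $B$ so that all $|b_{ij}|\le1$. Take $T=2$, $\bar t=1$, $\lambda=1$ and floors $f$. Let date 1 have nodes $j=1,\dots,K$, with price $j+1$ at node $j$. Give node $j$ two children, with prices $j+1\pm1$ and with $\mathbb P^i$-probabilities $(1\pm b_{ij})/(2K)$. Then $\mathbb E^{\mathbb P^i}[g_j]=b_{ij}/K$.

Consequently $0\in\mathcal G_1(1)$ says that $Bs\ge f$ is solvable. On the other hand, $0\in\mathcal X_1(1)$ says that $\alpha^\top f\le0$ for every $\alpha\ge0$ with $\alpha^\top B=0$. Theorem 1 asserts that these two statements are equivalent.
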